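\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\Symm}{Symm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Distance in the Deep Linear Network]{Hardness and Uncomputability of Distance in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that geodesic distance in the deep linear network geometry contains the optimal transport problem for tuples of matrices, uniformly in the width. Consequently, at every depth $N\geq2$ the distance is NP-hard to approximate within some constant factor, and its infinite width limit is uncomputable. For $N\geq3$ this holds for well conditioned positive definite endpoints, where depth two gives the Bures--Wasserstein formula.
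\end{abstract}

\maketitle

\section{Introduction}
We write $\mathbb{M}_d$ for the real $d\times d$ matrices. Its subsets $\mathfrak{M}_d$, $\Symm_d$, $\mathbb{P}_d$, $O_d$ and $\mathcal{J}_d$ consist of the invertible, symmetric, positive definite, orthogonal, and skew symmetric orthogonal matrices. The Frobenius norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. A \emph{contraction} has operator norm at most $1$, and an \emph{isometry} has orthonormal columns.

\subsection{The Deep Linear Network Geometry}
A deep linear network (DLN) of depth $N$ and width $d$ is a point $\mathbf{W}=(W_N,\ldots,W_1)\in\mathbb{M}_d^N$. It represents the matrix $\phi(\mathbf{W})=W_N\cdots W_1$, and it is \emph{balanced} if
\begin{equation}
W_{p+1}^TW_{p+1}=W_pW_p^T,\qquad 1\leq p\leq N-1.
\end{equation}
Training by gradient flow preserves the manifold $\mathcal{M}$ of balanced networks with invertible layers \cite{ACH}. On $\mathcal{M}$, the product $X=\phi(\mathbf{W})$ follows a Riemannian gradient flow \cite{BRTW} for the metric
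\begin{equation}
\|Z\|_{g^N}^2=\ip{Z}{\mathcal{A}_{N,X}^{-1}Z},\qquad
\mathcal{A}_{N,X}Z=\sum_{p=1}^N(XX^T)^{\frac{N-p}{N}}Z(X^TX)^{\frac{p-1}{N}}.
\end{equation}
Menon and Yu \cite{MY} identified the origin of this metric.

\begin{theorem}[Riemannian Submersion \cite{MY}]\label{thm:submersion}
If $\mathcal{M}$ carries the metric induced from $\mathbb{M}_d^N$, then $\phi:\mathcal{M}\to(\mathfrak{M}_d,g^N)$ is a Riemannian submersion.
\end{theorem}

The geodesic distance $\dist_N(A,B)$ of $g^N$ therefore measures how far the weights must travel to turn a balanced network for $A$ into one for $B$.

\subsection{Geodesics and Optimal Transport}
For $N=2$ and $A,B\in\mathbb{P}_d$ one recovers the Bures--Wasserstein distance of Gaussian optimal transport \cite{BJL,Menon}:
\begin{equation}\label{eq:BW}
\dist_2(A,B)^2=2\Tr\left(A+B-2(A^{1/2}BA^{1/2})^{1/2}\right).
\end{equation}
Chen \cite{Chen} set out to extend this theory to the DLN. He derived the geodesic equations of $g^N$, studied special solutions, and posed the problem of solving the equations for arbitrary endpoints. The behavior of the model at large width is among the open problems listed by Menon \cite[Section 14]{Menon}.

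We show that, for shortest geodesics, Chen's problem has no efficient solution unless $\mathrm{P}=\mathrm{NP}$, even approximately. At infinite width it has no algorithmic solution at all. The reason is that depth replaces the transport of one matrix by the simultaneous transport of several matrices, in the sense of Biane and Voiculescu \cite{BV}.

Gangbo, Jekel, Nam and Shlyakhtenko \cite{GJNS}, building on Haagerup and Musat \cite{HM}, connected the transport of matrix tuples with the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. They showed that optimal couplings need not be approximable by matrices, and our use of tuples follows their idea. Optimization over matrix manifolds is known to be NP-hard when the objective is part of the input \cite{LLY}. Here the metric is fixed, and the input is only a pair of points.

\section{Main Results}
Our main results are a hardness theorem for $\dist_N$ and the two geometric statements behind it. To pass to large width we take $k$ copies of each endpoint and set
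\begin{equation}
\dist_{N,k}(A,B)=k^{-1/2}\dist_N(A\otimes I_k,B\otimes I_k).
\end{equation}
A direct sum of balanced paths is balanced, so $k\dist_{N,k}^2$ is subadditive in $k$. Hence the \emph{infinite width distance}
\begin{equation}
\dist_{N,\infty}(A,B)=\lim_{k\to\infty}\dist_{N,k}(A,B)=\inf_k\dist_{N,k}(A,B)
\end{equation}
exists. In the setting of Equation \ref{eq:BW}, all these distances coincide.

Call a pair $A,B$ \emph{admissible} if both matrices have rational entries and are positive definite (when $N\geq3$) or have positive determinant (when $N=2$).

\begin{theorem}[Hardness and Uncomputability]\label{thm:main}
For every $N\geq2$ there is $\alpha_N>0$ such that the following hold.
\begin{enumerate}
\item It is NP-hard to approximate $\dist_N(A,B)$ within a factor $1+\alpha_N$, even for admissible pairs whose singular values lie in $[\alpha_N,2]$.
\item On the same pairs, no algorithm approximates $\dist_{N,\infty}(A,B)$ within a factor $1+\alpha_N$. The least $k$ with $\dist_{N,k}\leq(1+\alpha_N)\dist_{N,\infty}$ is not bounded by any computable function of $(A,B)$.
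\item There is a width $d_0$, independent of $N$, such that no algorithm computes $\dist_{N,\infty}(A,B)$ to arbitrary prescribed accuracy for admissible pairs in $\mathbb{M}_{d_0}$.
\end{enumerate}
\end{theorem}

The restrictions on depth are sharp. The metric $g^1$ is Euclidean, and Equation \ref{eq:BW} settles positive definite endpoints at depth two.

For tuples $\mathbf{H},\mathbf{H}'\in\mathbb{M}_m^L$ define the transport costs
\begin{equation}
\mathcal{T}_k(\mathbf{H},\mathbf{H}')=\frac{1}{mk}\min_{Q\in O_{mk}}\sum_{j=1}^L\|Q(H_j\otimes I_k)-(H_j'\otimes I_k)Q\|^2,\qquad \mathcal{T}_\infty=\inf_k\mathcal{T}_k.
\end{equation}
For symmetric tuples, these are real matrix versions of the squared Wasserstein distance of \cite{BV}. The DLN reproduces all of them at once.

\begin{theorem}[The DLN Contains Transport of Tuples]\label{thm:transport}
Fix $N\geq2$ and $L\geq1$. There are constants $c,C,\mu_0>0$, with $c$ computable, and a polynomial time algorithm with the following property. Given $L$-tuples $\mathbf{H},\mathbf{H}'$ of rational $m\times m$ contractions and a rational $\mu\in(0,\mu_0]$, it returns a rational $\beta$ and an admissible pair $A,B$ of width $4(L+1)m$ such that
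\begin{equation}\label{eq:transport}
\left|\frac1m\dist_{N,k}(A,B)^2-\beta-c\mu^{26}\,\mathcal{T}_k(\mathbf{H},\mathbf{H}')\right|\leq C\mu^{27},\qquad 1\leq k\leq\infty.
\end{equation}
Moreover, $\dist_N(A,B)^2\leq Cm$, and the singular values of $A,B$ lie in $[\mu^{28N},2]$.
\end{theorem}

This rests on a second order formula for the distance. Set
\begin{equation}
\kappa=\sqrt{2/N},\qquad\Theta=\kappa\pi/2.
\end{equation}
Let $\mathcal{Q}_n=O_n$ if $N\geq3$, and let $\mathcal{Q}_n=\mathcal{J}_n$, with $n$ even, if $N=2$. Define
\begin{equation}
\Psi(a,K)=\min_{Q\in\mathcal{Q}_n}\left(\|aQ-Qa\|^2-2\ip{K}{Q}\right).
\end{equation}
Given contractions $a\in\Symm_n$ and $K\in\mathbb{M}_n$, and a small $\eps>0$, put $\Lambda=I+\eps a$. If $N\geq3$, define $2n\times n$ isometries and positive definite endpoints by
\begin{gather}
U=\begin{pmatrix}I\\0\end{pmatrix},\qquad
\tilde U=\begin{pmatrix}\eps^2K\\(I-\eps^4K^TK)^{1/2}\end{pmatrix},\\
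A=U\Lambda^NU^T+\eps^{3N}(I-UU^T),\qquad
B=\tilde U\Lambda^N\tilde U^T+\eps^{3N}(I-\tilde U\tilde U^T).
\end{gather}
If $N=2$, assume that $K$ is skew symmetric and define
\begin{equation}
A=\Lambda^2,\qquad B=-e^{-\eps^2K}\Lambda^2.
\end{equation}

\begin{theorem}[Second Order Distance Formula]\label{thm:expansion}
For these endpoints,
\begin{equation}
\dist_N(A,B)^2=2N(1-\cos\Theta)\|\Lambda\|^2+c_1\eps^2\,\Psi(a,c_2K)+O(n\eps^3),
\end{equation}
where $(c_1,c_2)=(N\cos\Theta,\kappa\tan\Theta)$ for $N\geq3$ and $(c_1,c_2)=(4/\pi,\pi/4)$ for $N=2$. The implied constant and the allowed range of $\eps$ depend only on $N$.
\end{theorem}

\begin{remark}
The factor $1+\alpha_N$ cannot be made arbitrarily large. For $A,B\in\mathbb{P}_d$, $N\geq2$ and all $k$,
\begin{equation}
\|A^{1/N}-B^{1/N}\|\leq\dist_{N,k}(A,B)\leq\sqrt N\,\|A^{1/N}-B^{1/N}\|.
\end{equation}
For the lower bound, apply the inequality $\||X|-|Y|\|\leq\sqrt2\|X-Y\|$ of \cite{AY} to the endpoints of $W_1$ and of $W_N^T$. For the upper bound, use Chen's balanced line $W_p(t)=S(t)=(1-t)A^{1/N}+tB^{1/N}$.
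\end{remark}

\begin{remark}
The curve $S(t)^N$ is stated to be a geodesic in \cite[Theorem 2.3]{Chen}. That argument needs the further hypothesis $AB=BA$. Indeed, the horizontal vectors at $(S,\ldots,S)$ are $(S^{N-p}PS^{p-1})_p$ with $P\in\mathbb{M}_d$, and $(\dot S,\ldots,\dot S)$ has this form only if $\dot S$ commutes with $S$. Even then the curve need not be shortest, as Theorem \ref{thm:expansion} shows for $N\geq3$ and $a=K=0$. Nakagawa \cite{Nakagawa} found a similar shortcut by rotation for other metrics on $\mathbb{P}_d$.
\end{remark}

The main difficulty in Theorem \ref{thm:expansion} is uniformity in $n$. A nearly shortest path is close to a model path only in Frobenius norm, which does not justify a Taylor expansion of $g^N$. We work instead in parameter space, where the energy and the constraints are exactly quadratic, and test the constraints against matrices of small operator norm.

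\section{Proofs}
\subsection{The Energy of a Balanced Path}
All paths are Lipschitz, and balanced paths may have any rank. Let $\mathcal{E}=\int_0^1\sum_p\|\dot W_p\|^2dt$. Since $\phi:\mathcal{M}\to\mathfrak{M}_d$ is proper, paths have horizontal lifts. By Theorem \ref{thm:submersion}, $\dist_N(A,B)^2$ is thus the infimum of $\mathcal{E}$ over paths in $\mathcal{M}$ from $\phi^{-1}(A)$ to $\phi^{-1}(B)$.

We recall the description of the fibers. Let $X=V_N\Lambda^NV_0^T$, with $\Lambda\in\mathbb{P}_n$ and $d\times n$ isometries $V_0,V_N$. The balanced points over $X$ are
\begin{equation}\label{eq:fiber}
W_p=V_p\Lambda V_{p-1}^T,\qquad V_1,\ldots,V_{N-1}\text{ arbitrary isometries}.
\end{equation}
Indeed, balancedness gives $X^TX=(W_1^TW_1)^N$, which determines the form of $W_1$, and the other layers follow in turn. Orthogonal changes of basis in the hidden layers preserve $\mathcal{E}$ and act transitively on this fiber. We may therefore prescribe the initial point of a path.

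For a matrix valued function $y$ on $[0,\pi/2]$ that vanishes at both ends, put
\[
q(y)=\int\left(\|y'\|^2-\|y\|^2\right),
\]
and let $q(y,z)$ be the associated bilinear form. Unmarked integrals are over $\theta\in[0,\pi/2]$. Wirtinger's inequality gives $q(y)\geq\frac34\int\|y'\|^2$. Hence
\begin{equation}\label{eq:q}
\sup\|y\|^2\leq3q(y),\qquad q(y)\geq2q(y,z)-q(z).
\end{equation}
For smooth $z$ we also have $q(y,z)=-\int\ip{y}{z''+z}$.

The next lemma uses the classical change of variables from a free particle to an oscillator. Define $\rho(t)>0$ and $\theta(t)\in[0,\pi/2]$ by $(1-t)+te^{i\Theta}=\rho e^{i\kappa\theta}$.

\begin{lemma}[Energy Identity]\label{lem:energy}
Let $W_p(t)=\rho(t)Y_p(\theta(t))$ be a balanced path from $(A_p)$ to $(B_p)$. For $p\in\{1,N\}$, write $Y_p=\cos\theta\,A_p+\sin\theta\,B_p+y_p$. Then
\begin{gather}
\mathcal{E}=(1-\cos\Theta)\sum_p\left(\|A_p\|^2+\|B_p\|^2\right)+\frac{\sin\Theta}{\kappa}\,\mathcal{I},\\
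\mathcal{I}=\sum_{p\in\{1,N\}}\big(q(y_p)-2\ip{A_p}{B_p}\big)+\sum_{1<p<N}\int\|Y_p'\|^2.\label{eq:I}
\end{gather}
\end{lemma}

\begin{proof}
We have $\ddot\rho=\rho\kappa^2\dot\theta^2$, $\rho^2\kappa\dot\theta=\sin\Theta$, $\rho(0)=\rho(1)=1$ and $\dot\rho(1)=-\dot\rho(0)=1-\cos\Theta$. Therefore
\[
\|\dot W_p\|^2=\frac{d}{dt}\left(\rho\dot\rho\|Y_p\|^2\right)+\frac{\sin\Theta}{\kappa}\left(\|Y_p'\|^2-\kappa^2\|Y_p\|^2\right)\dot\theta.
\]
By balancedness all layers have the same norm, so $\kappa^2\sum_p\|Y_p\|^2=\|Y_1\|^2+\|Y_N\|^2$. For $p\in\{1,N\}$, integration by parts gives $\int(\|Y_p'\|^2-\|Y_p\|^2)=q(y_p)-2\ip{A_p}{B_p}$.
\end{proof}

For matrices of size $O(n)$, we write $O_\infty(s)$, $O_2(s)$ and $O_1(s)$ for a matrix with operator norm $O(s)$, Frobenius norm $O(s\sqrt n)$ and trace norm $O(sn)$, respectively. Each condition implies the next. H\"older's inequality gives
\[
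O_2(s)O_2(t)=O_1(st),\qquad \ip{O_1(s)}{O_\infty(t)}=O(nst).
\]
All estimates below are uniform in $\theta$ and $n$.

\subsection{Depth at Least Three}
\begin{proof}[Proof of Theorem \ref{thm:expansion} for $N\geq3$]
Let $A_0=U\Lambda^NU^T$, $B_0=\tilde U\Lambda^N\tilde U^T$ and $\omega=N\kappa\cot\Theta$. For $Q\in O_n$ put
\[
\Delta=Q\Lambda Q^T-\Lambda=O_\infty(\eps),\qquad\Phi(Q)=\omega\|\Delta\|^2-4\eps^2\ip{K}{Q}.
\]
Since $\|\Delta\|=\eps\|aQ-Qa\|$, we have $\kappa^{-1}\sin\Theta\,\min\Phi=c_1\eps^2\Psi(a,c_2K)$. We first show that the infimum of $\mathcal{I}$ over balanced paths from $\phi^{-1}(A_0)$ to $\phi^{-1}(B_0)$ is $\min\Phi+O(n\eps^3)$.

\emph{Step 1: a test function.} Let
\[
f=\frac{\sin(2\kappa\theta-\Theta)}{2\sin\Theta},\qquad\psi=-2\int_0^\theta f.
\]
Then $f$ increases from $-\frac12$ to $\frac12$, the function $\psi$ vanishes at both ends, and $4f=-\frac N2f''$. Direct integration gives
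\begin{equation}\label{eq:omega}
(N-2)\int f'\sin2\theta=(N-2)\frac{\kappa\cot\Theta}{1-\kappa^2}=\omega.
\end{equation}
Given $Q$, set
\[
u=\cos\theta\,U+\sin\theta\,\tilde UQ^T,\qquad
z=\left(fu+\psi u'+\tfrac12\cos\theta\,U-\tfrac12\sin\theta\,\tilde UQ^T\right)\Delta.
\]
The function $z$ vanishes at both ends. Since $u''=-u$,
\begin{equation}\label{eq:z}
z''+z=(f''+4f)u\Delta=-\tfrac{N-2}{2}f''u\Delta.
\end{equation}
From $U^T\tilde U=\eps^2K$ we get $u^Tu=I+O_\infty(\eps^2)$, $u^Tu'=O_\infty(\eps^2)$ and $u^Tz=(f+\frac12\cos2\theta)\Delta+O_\infty(\eps^3)$. Thus
\[
2q(z)=(N-2)\|\Delta\|^2\int f''\left(f+\tfrac12\cos2\theta\right)+O(n\eps^4).
\]
Integrating by parts and using Equation \ref{eq:omega}, we obtain
\begin{equation}\label{eq:qz}
2q(z)+(N-2)\|\Delta\|^2\int f'^2=\omega\|\Delta\|^2+O(n\eps^4).
\end{equation}

\emph{Step 2: the upper bound.} Fix $Q$. Let $w=u+\psi u'\Delta$, $V=w(w^Tw)^{-1/2}$ and $\Lambda_\theta=\Lambda+(f+\frac12)\Delta$. The layers
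\[
Y_N=Y_1^T=V\Lambda_\theta,\qquad Y_p=\Lambda_\theta\quad(1<p<N),
\]
padded with zeros, form a balanced path whose product runs from $A_0$ to $B_0$. We have $w^Tw=I+O_\infty(\eps^2)$, and hence $y_N=z+O_\infty(\eps^2)$. Both estimates also hold after one differentiation. Furthermore,
\[
\ip{A_N}{B_N}=\ip{U\Lambda}{\tilde U\Lambda Q^T}=\eps^2\ip{K}{Q}+O(n\eps^3).
\]
Equations \ref{eq:I} and \ref{eq:qz} now give $\mathcal{I}=\Phi(Q)+O(n\eps^3)$.

\emph{Step 3: extracting $Q$ from a path.} Consider any balanced path between the two fibers. By Equation \ref{eq:fiber}, we may take $A_p=U\Lambda U^T$ and $B_p=V_p\Lambda V_{p-1}^T$, with $V_0=V_N=\tilde U$. Testing $Q=\pm I$ shows that $\min\Phi\leq0$, so we may assume $\mathcal{I}\leq0$. The matrices $A_N^TB_N$ and $A_1B_1^T$ are $O_\infty(\eps^2)$. Writing $\Pi=UU^T$, we deduce from Equations \ref{eq:q} and \ref{eq:I} that
\begin{equation}\label{eq:apriori}
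y_1,y_N=O_2(\eps),\qquad Y_p=\Pi+O_2(\eps)\quad(1<p<N).
\end{equation}
In particular $V_pV_{p-1}^T=\Pi+O_2(\eps)$ for $1<p<N$, so
\[
V_p=\Pi V_{p-1}+O_2(\eps),\qquad V_{p-1}=\Pi V_p+O_2(\eps).
\]
As $N\geq3$, we may take $p=2$ and conclude that $(I-\Pi)V_1=O_2(\eps)$. The singular values $\sigma_i\leq1$ of $U^TV_1$ therefore satisfy $\sum_i(1-\sigma_i^2)=O(n\eps^2)$. Let $Q$ be an orthogonal polar factor of $U^TV_1$. Then
\begin{equation}\label{eq:Q}
U^TV_1=Q+O_1(\eps^2),\qquad V_p=UQ+O_2(\eps)\quad(1\leq p\leq N-1).
\end{equation}
It follows that
\begin{equation}\label{eq:linear}
\ip{A_p}{B_p}=\eps^2\ip{K}{Q}+O(n\eps^3),\qquad p\in\{1,N\}.
\end{equation}
From now on $\Delta$, $u$ and $z$ are those belonging to this $Q$.

\emph{Step 4: the lower bound.} Put $\hat\Delta=U\Delta U^T$, and for $1\leq p\leq N-1$ put
\[
G_p=Y_pY_p^T=Y_{p+1}^TY_{p+1},\qquad\gamma_p=\tfrac12\ip{G_p+\Pi}{\hat\Delta}.
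\]
For $1<p<N$, both $(Y_p-\Pi)(Y_p-\Pi)^T$ and $(Y_p-\Pi)^T(Y_p-\Pi)$ are $O_1(\eps^2)$. Pairing them with $\hat\Delta$ gives
\begin{equation}\label{eq:middle}
\ip{Y_p}{\hat\Delta}=\gamma_p+O(n\eps^3)=\gamma_{p-1}+O(n\eps^3).
\end{equation}
So every $\gamma_p$ equals $\gamma:=\gamma_1$ up to $O(n\eps^3)$. By Equation \ref{eq:Q},
\[
\gamma(\pi/2)-\gamma(0)=\tfrac12\ip{(\Lambda+\Delta)^2-\Lambda^2}{\Delta}+O(n\eps^3)=\|\Delta\|^2+O(n\eps^3).
\]
Hence $h=\gamma-\gamma(0)-\sin^2\theta\,\|\Delta\|^2$ is $O(n\eps^3)$ at both ends. For a middle layer, we expand $\|Y_p'-f'\hat\Delta\|^2\geq0$, integrate by parts and use Equation \ref{eq:middle}:
\begin{equation}\label{eq:lowmid}
\int\|Y_p'\|^2\geq\|\Delta\|^2\int\left(2f'\sin2\theta-f'^2\right)-2\int f''h-O(n\eps^3).
\end{equation}

For the last layer, let $\ell=Y_N-y_N$. Then $\ell=uU^T+O_2(\eps)$ by Equation \ref{eq:Q}, and
\[
G_{N-1}=\cos^2\theta\,G_{N-1}(0)+\sin^2\theta\,G_{N-1}(\pi/2)+\ell^Ty_N+y_N^T\ell+O_1(\eps^2)
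\]
by Equation \ref{eq:apriori}. Pairing with $\hat\Delta$ gives $\ip{y_N}{u\Delta U^T}=h+O(n\eps^3)$. We apply Equation \ref{eq:q} with the test function $zU^T$ and use Equation \ref{eq:z}:
\begin{equation}\label{eq:lowout}
q(y_N)\geq(N-2)\int f''h-q(z)-O(n\eps^3).
\end{equation}
The same argument, applied to $Y_1^T$, gives the same bound for $q(y_1)$.

Now add the $N-2$ bounds (\ref{eq:lowmid}) and the two bounds (\ref{eq:lowout}). The unknown function $h$ cancels. By Equations \ref{eq:omega} and \ref{eq:qz}, what remains is $2\omega\|\Delta\|^2-\omega\|\Delta\|^2-O(n\eps^3)$. Together with Equation \ref{eq:linear}, this gives $\mathcal{I}\geq\Phi(Q)-O(n\eps^3)$.

\emph{Step 5: full rank.} By Lemma \ref{lem:energy}, the claimed formula holds for the infimum of $\mathcal{E}$ between the fibers over $A_0$ and $B_0$. Let $\tau=\eps^3$. A balanced point over $A$ or $B$ is joined to one over $A_0$ or $B_0$ by shrinking the singular value $\tau$ to zero. This balanced segment has length $\tau\sqrt{Nn}$. The lower bound for $\dist_N(A,B)^2$ follows, with a further error $O(n\eps^3)$.

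For the upper bound, complete the isometry $V$ of Step 2 to an orthogonal matrix $(V,V_\perp)$ with $V_\perp'=-V(V')^TV_\perp=O_\infty(1)$. The path
\[
W_N=W_1^T=(\rho V\Lambda_\theta,\ \tau V_\perp),\qquad W_p=\rho\Lambda_\theta\oplus\tau I\quad(1<p<N)
\]
lies in $\mathcal{M}$, and its product runs from $A$ to $B$. Its energy exceeds that of the path in Step 2 by $O(n\tau^2)$.
\end{proof}

\subsection{Depth Two}
At depth two we have $\cos\Theta=0$, so the commutator term above disappears, as Equation \ref{eq:BW} requires. It reappears for endpoints near $I$ and $-I$.

\begin{proof}[Proof of Theorem \ref{thm:expansion} for $N=2$]
Write $Y_+=Y_2$ and $Y_-=Y_1^T$, so that balancedness reads $Y_+^TY_+=Y_-^TY_-$. By Equation \ref{eq:fiber} we may assume that $Y_\pm=\ell_\pm+y_\pm$, where $y_\pm$ vanish at both ends and, for some $Q\in O_n$,
\[
\ell_+=\cos\theta\,\Lambda+\sin\theta\,e^{-\eps^2K}\Lambda Q,\qquad\ell_-=\cos\theta\,\Lambda-\sin\theta\,\Lambda Q.
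\]
Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:E2}
\mathcal{E}=4\|\Lambda\|^2+q(y_+)+q(y_-)-2\eps^2\ip{K}{Q}+O(n\eps^3).
\end{equation}
With $S=\Lambda^2Q+Q^T\Lambda^2$, we have for any $y_\pm$
\begin{equation}\label{eq:imbalance}
Y_+^TY_+-Y_-^TY_-=\sin2\theta\,S+\sum_\pm\pm\left(\ell_\pm^Ty_\pm+y_\pm^T\ell_\pm+y_\pm^Ty_\pm\right)+O_\infty(\eps^2).
\end{equation}

For $J\in\mathcal{J}_n$ put $\Delta=\eps(aJ-Ja)$. This matrix is symmetric and anticommutes with $J$. Let
\[
f=-\tfrac12\sin2\theta,\quad\psi=\sin^2\theta-\tfrac2\pi\theta,\quad u_\pm=e^{\pm\theta J},\quad z_\pm=\pm(fu_\pm+\psi u_\pm')\Delta.
\]
Then $z_\pm$ vanish at both ends, and
\begin{equation}\label{eq:z2}
z_\pm''+z_\pm=\pm\tfrac4\pi u_\pm\Delta,\quad\sum_\pm\pm u_\pm^Tz_\pm=-\sin2\theta\,\Delta,\quad\sum_\pm q(z_\pm)=\tfrac4\pi\|\Delta\|^2.
\end{equation}

For the upper bound, take $Q=J$, so that $S=2\Delta+O_\infty(\eps^2)$. Let $G_\pm=(\ell_\pm+z_\pm)^T(\ell_\pm+z_\pm)$. Then $G_\pm=I+O_\infty(\eps)$, and Equations \ref{eq:imbalance} and \ref{eq:z2} give $G_+-G_-=O_\infty(\eps^2)$. These estimates also hold after one differentiation, and $G_+=G_-$ at both ends. Thus
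\[
Y_+=\ell_++z_+,\qquad Y_-=(\ell_-+z_-)G_-^{-1/2}G_+^{1/2}
\]
is a path in $\mathcal{M}$ with the required endpoints and $q(y_\pm)=q(z_\pm)+O(n\eps^3)$. Equation \ref{eq:E2} gives the upper bound.

For the lower bound we may assume $q(y_\pm)=O(n\eps^2)$, so that $y_\pm=O_2(\eps)$. The left side of Equation \ref{eq:imbalance} vanishes. Pairing that equation at $\theta=\pi/4$ with $S=O_\infty(1)$ gives $\|S\|^2=O(\eps\sqrt n\|S\|+n\eps^2)$. Hence $Q+Q^T=O_2(\eps)$.

There is $J\in\mathcal{J}_n$ with $\|Q-J\|\leq\|Q+Q^T\|$. To obtain it from the real normal form of $Q$, replace each rotation by the nearer quarter turn, and choose $J$ arbitrarily on the even dimensional span of the real eigenvectors. Let $\xi=Q-J=O_2(\eps)$. Orthogonality gives $J^T\xi+\xi^TJ=O_1(\eps^2)$. Pairing with the symmetric matrix $J^T\Delta$ shows that $\ip{\xi}{\Delta}=O(n\eps^3)$. Since $S=\xi+\xi^T+2\Delta+O_2(\eps^2)$, we get $\ip{S}{\Delta}=2\|\Delta\|^2+O(n\eps^3)$.

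Now pair Equation \ref{eq:imbalance} with $\Delta$ and use $\ell_\pm=u_\pm+O_2(\eps)$:
\[
\sum_\pm\pm\ip{y_\pm}{u_\pm\Delta}=-\sin2\theta\,\|\Delta\|^2+O(n\eps^3).
\]
By Equation \ref{eq:z2}, $\sum_\pm q(y_\pm,z_\pm)=\frac4\pi\|\Delta\|^2+O(n\eps^3)$. Equation \ref{eq:q} then gives $\sum_\pm q(y_\pm)\geq\frac4\pi\|\Delta\|^2-O(n\eps^3)$. Since $\ip{K}{Q}=\ip{K}{J}+O(n\eps)$, Equation \ref{eq:E2} gives the lower bound.
\end{proof}

\subsection{From One Commutator to Tuples}
When $K$ is small, a minimizer of $\Psi$ nearly preserves the eigenspaces of $a$. The next lemma computes the interaction between its diagonal blocks.

\begin{lemma}[Interaction of Blocks]\label{lem:blocks}
Let $a=\diag(1,\ldots,r)\otimes I_m$. For $i<j$ let $P_{ij},P_{ij}'\in\mathbb{M}_m$ be contractions. If $N=2$, assume that $m$ is even and $P_{ij}=P_{ij}'$. Define the block matrix $K$ by $K_{ii}=0$, $K_{ij}=(j-i)P_{ij}$ and $K_{ji}=-(j-i)(P_{ij}')^T$. Then for $0<\delta\leq1$,
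\begin{multline}\label{eq:blocks}
\Psi(a,\delta K)=-\delta^2\sum_{i<j}\left(\|P_{ij}\|^2+\|P_{ij}'\|^2\right)\\
+\frac{\delta^2}{2}\min_{D_1,\ldots,D_r\in\mathcal{Q}_m}\sum_{i<j}\|D_i^TP_{ij}-P_{ij}'D_j\|^2+O(m\delta^3),
\end{multline}
with a constant depending only on $r$.
\end{lemma}

\begin{proof}
For $D=\bigoplus_iD_i$, let $F$ be the skew symmetric part of $D^TK$. Then $F_{ij}=\frac{j-i}{2}(D_i^TP_{ij}+P_{ij}'D_j)$ for $i<j$. By the parallelogram law, the claim is equivalent to
\[
\Psi(a,\delta K)=-\delta^2\max_D\sum_{i\neq j}\frac{\|F_{ij}\|^2}{(i-j)^2}+O(m\delta^3).
\]
For the upper bound, take $Q=De^\Omega$ with $\Omega_{ii}=0$ and $\Omega_{ij}=\delta F_{ij}/(i-j)^2$, and expand the exponential. If $N=2$, then $F=\frac12(KD-DK)$ anticommutes with $D$. So does $\Omega$, and hence $Q\in\mathcal{J}_{rm}$.

For the lower bound, let $Q$ be a minimizer, and let $Q^\circ$ be $Q$ with its diagonal blocks set to zero. Since $\Psi\leq0$, we have $\|Q^\circ\|^2\leq2\delta\|K\|\|Q^\circ\|$, so $Q^\circ=O_2(\delta)$. Let $D_i$ be an orthogonal polar factor of $Q_{ii}$. It can be chosen skew symmetric if $N=2$. Then
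\[
\sum_i\|Q_{ii}-D_i\|^2\leq\sum_i\left(m-\|Q_{ii}\|^2\right)=\|Q^\circ\|^2.
\]
Thus $Q=D(I+\Omega)$ with $\Omega=O_2(\delta)$ and $\Omega+\Omega^T=-\Omega^T\Omega=O_1(\delta^2)$. Consequently,
\[
\Psi(a,\delta K)=\sum_{i\neq j}\left((i-j)^2\|\Omega_{ij}\|^2-2\delta\ip{F_{ij}}{\Omega_{ij}}\right)+O(m\delta^3).
\]
Completing the squares finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transport}]
Take $r=2L+2$, and name the blocks, in order, $0,\ldots,L,0',\ldots,L'$. Suppose first that $N\geq3$. Assign $(P,P')=(I,I)$ to the pairs $(i,0')$ and $(0,i')$ for $0\leq i\leq L$. Assign $(\mu H_j,\mu H_j')$ to $(j,j')$ for $1\leq j\leq L$, and zero to all other pairs.

With $X_i=D_i^T$ and $X_{i'}=D_{i'}$, the sum minimized in Equation \ref{eq:blocks} consists of the terms $\|X_i-X_{0'}\|^2$ and $\|X_0-X_{i'}\|^2$, together with
\[
\mu^2\sum_{j=1}^L\|X_jH_j-H_j'X_{j'}\|^2.
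\]
Taking all the $X$'s equal shows that its minimum is at most $m\mu^2\mathcal{T}_1=O(m\mu^2)$. At a minimizer, every $X$ is therefore $X_0+O_2(\mu)$. So the minimum is $m\mu^2(\mathcal{T}_1+O(\mu))$.

If $N=2$, use blocks of size $2m$. Keep the pairs $(I,I)$, put $P=P'=\mu(H_j'\oplus H_j)$ on $(j,j')$, and put $P=P'=\Gamma:=I_m\oplus(-I_m)$ on $(0,1)$. The last pair contributes $\|X_0\Gamma+\Gamma X_1\|^2$. If all the $X$'s equal
\[
\begin{pmatrix}0&Q\\-Q^T&0\end{pmatrix},\qquad Q\in O_m,
\]
the sum is $2\mu^2\sum_j\|QH_j-H_j'Q\|^2$. At a minimizer every $X$ is again $X_0+O_2(\mu)$, and the two diagonal blocks of $X_0$ are $O_2(\mu)$. So $X_0$ is within $O_2(\mu)$ of the displayed matrix, with $Q$ a polar factor of its upper right block. The minimum is thus $2m\mu^2(\mathcal{T}_1+O(\mu))$.

Now let $\delta=\mu^3$ and $\eps=\mu^9$. Apply Theorem \ref{thm:expansion} to $a/r$ and $\delta K/(c_2r^2)$, which are contractions for small $\mu$. Since $\Psi(a/r,\delta K/r^2)=r^{-2}\Psi(a,\delta K)$, we obtain Equation \ref{eq:transport} for $k=1$, with an explicit $\beta$. Here $c=c_1/(2r^2)$ if $N\geq3$ and $c=c_1/r^2$ if $N=2$.

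Tensoring the tuples with $I_k$ replaces $A,B$ by $A\otimes I_k,B\otimes I_k$ and leaves $\beta$ unchanged. Our constants do not depend on $m$, so Equation \ref{eq:transport} holds for every finite $k$. Taking infima gives the case $k=\infty$.

Finally, the singular values of $A$ and $B$ lie in $[\eps^{3N},(1+\eps)^N]$, and the eigenvalues of $\mathcal{A}_{N,X}$ are at least $\sigma_{\min}(X)^{2-2/N}$. We may therefore round $A$, $B$ and $\beta$ to $O(\log(m/\mu))$ bits, preserving symmetry, while moving $A$ and $B$ by at most $\mu^{27}$ in $\dist_N$. As $\dist_{N,k}\leq\dist_N$, this only changes $C$. The rounded matrices can be computed in polynomial time from the power series of the square root and the exponential.
\end{proof}

\subsection{Graph Colorings}
Let $G=(\mathsf{V},\mathsf{E})$ be a multigraph without loops or isolated vertices. A \emph{partition} of $I_k$ is a triple of orthogonal projections with sum $I_k$. Define
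\begin{equation}
\col_k(G)=\frac{1}{k|\mathsf{E}|}\min\sum_{vw\in\mathsf{E}}\sum_c\Tr(P_{v,c}P_{w,c}),\qquad\col_\infty=\inf_k\col_k,
\end{equation}
where the minimum is over choices of a partition $(P_{v,c})_c$ for each vertex $v$. Thus $\col_1(G)$ is the least fraction of monochromatic edges in a $3$-coloring. We use two known results.

\begin{theorem}[Hardness of Coloring]\label{thm:coloring}
There is a rational $s_0>0$ with the following properties.
\begin{enumerate}
\item \textup{(Petrank \cite{Petrank})} It is NP-hard to distinguish $\col_1(G)=0$ from $\col_1(G)\geq s_0$.
\item \textup{(Culf and Mastel \cite{CM})} There is a computable map from Turing machines to multigraphs $G$ such that $\col_\infty(G)=0$ if the machine halts, and $\col_\infty(G)\geq s_0$ otherwise.
\end{enumerate}
\end{theorem}

Part (2) rests on \cite{JNVWY}. It is the $3$-coloring case of \cite[Theorem 4.14]{CM}, in the version for the assignment algebra \cite[Section 8]{CM}. That paper uses rational edge weights and complex matrices. Weights can be replaced by multiplicities, and complex matrices by real ones of twice the size.

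For block matrices with $k\times k$ blocks, a \emph{quadratic form} will mean a linear combination of monomials $\ip{Z_{ij}}{Z'_{i'j'}}$, with coefficients independent of $k$. Let $E_{ij}$ denote the matrix units, and suppress factors $\otimes I_k$. Such forms become transport costs through the identities
\begin{equation}\label{eq:monomial}
\begin{gathered}
\ip{ZE_{jj'}}{E_{ii'}Z'}=\ip{Z_{ij}}{Z'_{i'j'}},\\
\|QH+\tfrac\lambda2H'Q\|^2=\|H\|^2+\tfrac{\lambda^2}{4}\|H'\|^2+\lambda\ip{QH}{H'Q}\qquad(Q\text{ orthogonal}).
\end{gathered}
\end{equation}

\begin{lemma}[Coloring as a Quadratic Problem]\label{lem:local}
For each integer $M\geq1$ there is a rational quadratic form $F$ in two $7\times7$ block matrices such that, for all $G$ and $k$,
\[
\frac{1}{k|\mathsf{E}|}\min_{Z_v\in O_{7k}}\sum_{vw\in\mathsf{E}}F(Z_v,Z_w)=\col_k(G)+O(1/M),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
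Use the colors $c\in\{0,1,3\}$, whose six nonzero differences are distinct modulo $7$. Let $\mathsf{S}$ be the cyclic shift on $\mathbb{R}^7$. For $Z\in O_{7k}$ put
\[
T_c=\frac17\sum_iZ_{i+c,i},\qquad\tilde Z=\sum_c\mathsf{S}^c\otimes T_c,\qquad x=\sum_cT_c.
\]
Each $T_c$ is a contraction. Using primes for the same objects built from $Z'$, define
\[
\sigma^2=\|Z-\tilde Z\|^2+\|Z'-\tilde Z'\|^2+\|x-x'\|^2,\qquad F(Z,Z')=\sum_c\ip{T_c}{T_c'}+M\sigma^2.
\]
Given partitions, the matrices $Z_v=\sum_c\mathsf{S}^c\otimes P_{v,c}$ are orthogonal and have $\sigma=0$. This proves the upper bound.

Conversely, let $Z,Z'$ be orthogonal, and measure errors in Frobenius norm. Both $\tilde Z^T\tilde Z-I$ and $\tilde Z\tilde Z^T-I$ are $O(\sigma)$. Comparing coefficients of the powers of $\mathsf{S}$ shows that $\sum_cT_c^TT_c-I$ is $O(\sigma)$, and so are $T_b^TT_c$ and $T_bT_c^T$ for $b\neq c$. Hence $H=\sum_cc\,T_c^TT_c$ satisfies $T_c(H-cI)=O(\sigma)$.

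Assign each eigenvalue of $H$ to a nearest color, and let $(P_c)$ be the resulting spectral partition. It depends only on $Z$. Since $|H-cI|\geq\frac12$ on the range of $I-P_c$, we have $T_c(I-P_c)=O(\sigma)$. Thus $T_c=xP_c+O(\sigma)$. Also $x^Tx'=I+O(\sigma)$. Therefore
\[
F(Z,Z')-\sum_c\Tr(P_cP_c')\geq M\sigma^2-O(\sigma\sqrt k)\geq-O(k/M).\qedhere
\]
\end{proof}

To keep a constant gap, we must encode all the edges in a bounded number of matrices. We use property (T), in the spirit of the construction of quantum expanders from group representations \cite{Harrow}.

\begin{lemma}[Coloring as Transport]\label{lem:graph}
There is an absolute constant $L$ with the following property. For each $\eta>0$ there are $c_\eta>0$ and a polynomial time algorithm that sends $G$ to two $L$-tuples of rational contractions and rationals $\beta'$ and $c'\geq c_\eta$ such that
\[
|\mathcal{T}_k(\mathbf{H},\mathbf{H}')-\beta'-c'\col_k(G)|\leq c'\eta,\qquad1\leq k\leq\infty.
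\]
\end{lemma}

\begin{proof}
Let $t$ be a large constant multiple of $|\mathsf{V}|^4$. By Chebyshev's estimates we can choose distinct primes $p_v$ with $t\deg v\leq p_v^2\leq4t\deg v$. Let $\pi_v$ be the representation of $SL_3(\mathbb{Z})$ on the real functions of sum zero on the projective plane over $\mathbb{F}_{p_v}$, written in an orthonormal basis. Its dimension is $n_v=p_v^2+p_v\leq6t\deg v$. The $\pi_v$ are absolutely irreducible because the actions are $2$-transitive. They are inequivalent because their dimensions differ.

Let $\pi=\bigoplus_v\pi_v\otimes I_7$, which has dimension $m\leq84t|\mathsf{E}|$. The commutant of $\pi\otimes I_k$ consists of the matrices
\begin{equation}\label{eq:commutant}
Q=\bigoplus_vI_{n_v}\otimes Z_v,\qquad Z_v\in\mathbb{M}_{7k}.
\end{equation}
Let $g_1,\ldots,g_6$ be the elementary generators of $SL_3(\mathbb{Z})$. This group has property (T) \cite{BHV}: in every orthogonal representation, the squared distance from a vector $\xi$ to the invariant vectors is at most an absolute constant times $\sum_i\|g_i\xi-\xi\|^2$. Apply this to conjugation by $\pi\otimes I_k$. For each $Q\in O_{mk}$, we obtain an orthogonal $\hat Q$ of the form (\ref{eq:commutant}) with
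\begin{equation}\label{eq:T}
\|Q-\hat Q\|^2=O\Big(\sum_i\|Q\pi(g_i)-\pi(g_i)Q\|^2\Big).
\end{equation}
Here $\hat Q$ is a polar factor, taken in the commutant, of the projection of $Q$ to the commutant. A polar factor is a nearest orthogonal matrix, so this step at most doubles the distance.

Write each edge as $e=(e_1,e_2)$. For $\nu=1,2$, reserve $t$ coordinates in $\mathbb{R}^{n_{e_\nu}}$, with inclusion $\iota_{e\nu}:\mathbb{R}^t\to\bigoplus_v\mathbb{R}^{n_v}$. All these sets of coordinates can be chosen disjoint. Then $R_{\nu\nu'}=\sum_e\iota_{e\nu}\iota_{e\nu'}^T$ is a contraction. For $H=R_{\nu\nu'}\otimes E_{jj'}$, $H'=R_{\nu\nu'}\otimes E_{ii'}$ and $Q$ as in Equation \ref{eq:commutant},
\[
\ip{QH}{H'Q}=t\sum_e\ip{(Z_{e_\nu})_{ij}}{(Z_{e_{\nu'}})_{i'j'}}.
\]
For each of the $98^2$ monomials of the form $F$ in Lemma \ref{lem:local}, with coefficient $\lambda$, take the pair $(H,-\frac\lambda2H')$. By Equation \ref{eq:monomial}, the total cost of an orthogonal $Q$ in the commutant is $t\sum_eF(Z_{e_1},Z_{e_2})$ plus a known multiple of $k$.

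Now add the six pairs $(M'\pi(g_i),M'\pi(g_i))$, which cost nothing on the commutant. The minimum cost is $O_M(mk)$. By Equation \ref{eq:T}, a minimizer lies within $O_M(\sqrt{mk}/M')$ of an orthogonal matrix in the commutant. Hence, for a known rational $\beta'$ and all $k$,
\[
\mathcal{T}_k=\beta'+\frac{t|\mathsf{E}|}{m}\big(\col_k(G)+O(1/M)\big)+O_M(1/M'),\qquad\frac{t|\mathsf{E}|}{m}\geq\frac1{84}.
\]
Choose $M$ and then $M'$ large in terms of $\eta$. Divide the tuples by a constant so that their operator norms are at most $\frac12$, and round the entries to $O(\log m)$ bits. A perturbation of operator norm $s\leq\frac12$ changes every $\mathcal{T}_k$ by $O(s)$, so the rounding is harmless.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (1) and (2)]
Apply Lemma \ref{lem:graph} with $\eta=s_0/8$. Then apply Theorem \ref{thm:transport} with a fixed $\mu$ such that $C\mu\leq c\,c_\eta s_0/8$. In polynomial time we obtain an admissible pair, and numbers $\beta''$ and $c''$, with
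\begin{equation}\label{eq:final}
\left|\frac1m\dist_{N,k}(A,B)^2-\beta''-c''\col_k(G)\right|\leq\frac{c''s_0}{4},\qquad1\leq k\leq\infty.
\end{equation}
Here $c''\geq c_0:=c\,c_\eta\mu^{26}$, and $m^{-1}\dist_{N,k}^2\leq C$. Choose $\alpha_N\leq\mu^{28N}$ with $3C\alpha_N\leq c_0s_0/8$. An approximation of $\dist_{N,k}$ within a factor $1+\alpha_N$ then determines $\col_k(G)$ up to an error $3s_0/8<s_0/2$. Theorem \ref{thm:coloring} gives part (1) when $k=1$, and the first claim of part (2) when $k=\infty$.

For the second claim, suppose that $\col_\infty(G)=0$ and $\dist_{N,k}\leq(1+\alpha_N)\dist_{N,\infty}$. Equation \ref{eq:final} gives $\col_k(G)\leq5s_0/8$. If instead $\col_\infty(G)\geq s_0$, then $\col_k(G)\geq s_0$ for all $k$. For finite $k$, the number $\col_k(G)$ is computable, being the minimum of a polynomial on a compact semialgebraic set defined over $\mathbb{Q}$. A computable bound on $k$ would therefore decide the halting problem.
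\end{proof}

\subsection{A Fixed Width}
It remains to store the graph in the digits of the input instead of its size. Undecidability at a fixed size is known for exact membership problems about quantum correlations \cite{FMS}. We need a version that applies to approximate computation.

\begin{lemma}[Coloring at a Fixed Size]\label{lem:fixed}
There are an integer $m_0$ and an algorithm that sends $G$ to a rational quadratic form $F\geq0$ in one $m_0\times m_0$ block matrix, such that
\[
\inf_k\frac1k\min_{Z\in O_{m_0k}}F(Z)=0\quad\text{if and only if}\quad\col_\infty(G)=0.
\]
\end{lemma}

\begin{proof}
Identify the vertices with $\mathbb{Z}_n$. The map that sends $(i,j)$ to $(i+1,j)$ for $i\neq0$, and $(0,j)$ to $(1,j+1)$, is a single cycle on $\mathbb{Z}_n^2$. Number the pairs periodically along this cycle, with $(0,0)$ in position $0$. Let $\sigma_l=1$ if the $l$-th pair is adjacent in $G$, and $\sigma_l=-1$ otherwise. The numbers $\xi_l=2\sum_{j\geq0}\sigma_{l+j}3^{-j-1}$ are rational, lie in $[-1,1]$, and satisfy $\xi_{l+1}=3\xi_l-2\sigma_l$.

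Consider unknown contractions $v,w,x,p,y,s,P_1,P_2,P_3$. In this proof a prime denotes conjugation by $w$, and $o=v(I-p+v'p)$. Impose the following polynomial equations.
\begin{enumerate}
\item[(a)] The matrices $v,w,s$ are orthogonal, $w,s,x$ are symmetric, $p$ is an orthogonal projection, and $(P_c)$ is a partition.
\item[(b)] The matrices $x,v$ commute with $x',v'$; the matrix $s$ commutes with $x,x'$; and each $P_c$ commutes with $x,x',v'$.
\item[(c)] $v^Txv=x+\frac1nI-p$, \ $xp=p$, \ and $wpp'=pp'$.
\item[(d)] $o^Tyo=3y-2s$ \ and $ypp'=\xi_0pp'$.
\item[(e)] $(I+s)P_cP_c'=0$ for each $c$.
\end{enumerate}
The graph enters only through the two coefficients $1/n$ and $\xi_0$.

\emph{The form.} We linearize in the standard way. Add an unknown $z_0$ standing for $I$, and unknowns for the transposes and for all subwords of the monomials. The system then consists of homogeneous linear equations and of equations $z_1^Tz_2=z_3^Tz_4$. For contractions, the latter holds exactly when some orthogonal $4\times4$ block matrix has first two block columns
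\[
(z_1/2,\ z_3/2,\ *,\ 0)\quad\text{and}\quad(z_2/2,\ -z_4/2,\ 0,\ *).
\]
A matrix is a contraction exactly when it is a corner of an orthogonal $2\times2$ block matrix. It suffices to require that $z_0$ be orthogonal, since all unknowns may be multiplied on the left by $z_0^T$. Take the direct sum $Z$ of all these orthogonal matrices. The system becomes a list of homogeneous linear equations in the blocks of one matrix $Z\in O_{m_0k}$, where $m_0$ is absolute. Let $F$ be the sum of the squared norms of their residuals.

\emph{From colorings to solutions.} Given partitions $(P_{i,c})$ of $I_k$, work on $\mathbb{R}^{\mathbb{Z}_n^2}\otimes\mathbb{R}^k$. Let $v$ increase $i$ by one, let $w$ exchange $i$ and $j$, and let $p$ project onto $i=0$. Let $x$ multiply by $i/n$, where $i\in\{1,\ldots,n\}$. At the $l$-th pair $(i,j)$, let $y$, $s$ and $P_c$ act as $\xi_l$, $\sigma_l$ and $P_{i,c}$. Then (a)--(d) hold, and the squared residuals in (e) add up to at most $8\sum_{ij\in\mathsf{E}}\sum_c\Tr(P_{i,c}P_{j,c})$. So the infimum vanishes if $\col_\infty(G)=0$.

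\emph{From solutions to colorings.} If the infimum vanishes, then (a)--(e) have an exact solution by contractions in a tracial ultraproduct of real matrix algebras. By (c), $x\leq1-\frac1n$ on the range of $I-p$, so $p$ is the spectral projection of $x$ at $1$. The spectrum of $x$ is mapped onto itself by the map that sends $1$ to $\frac1n$ and adds $\frac1n$ to every other point. Every point must eventually reach $1$, so the spectrum is finite and equals the cycle $\{\frac1n,\ldots,1\}$. The spectral projections are $p_i=v^ipv^{-i}$, $i\in\mathbb{Z}_n$.

The projections $p_ip_j'$ sum to $I$, and conjugation by $o$ permutes them along our cycle. Call them $e_l$, so that $e_0=pp'$ has normalized trace $n^{-2}$. Suppose that $ye_l=\xi_le_l$, as holds for $l=0$. By (d), $(3\xi_l-2s)e_l$ is a contraction. Since $|3\xi_l+2\sigma_l|\geq3$, this forces $se_l=\sigma_le_l$, and then $ye_{l+1}=\xi_{l+1}e_{l+1}$. By induction, $se_l=\sigma_le_l$ for all $l$.

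For $0\leq i<n$, the projections $P_{i,c}=v^{-i}P_cv^ie_0$ form a partition of $e_0$. Since $we_0=e_0$, we also have $P_{j,c}=(v')^{-j}P_c'(v')^je_0$. If $i$ and $j$ are adjacent, then (e) gives $P_cP_c'p_ip_j'=0$. Conjugating by $v^i(v')^j$ yields $P_{i,c}P_{j,c}=0$. A projection in the ultraproduct lifts to matrix projections, and each finite partition of it lifts to partitions of those. Hence $\col_\infty(G)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (3)]
Let $L_0=m_0^4$ and $d_0=4(L_0+1)m_0$. By Equation \ref{eq:monomial} and a rescaling, the infimum in Lemma \ref{lem:fixed} is a known affine function of $\mathcal{T}_\infty$ for two $L_0$-tuples of rational $m_0\times m_0$ contractions. Suppose that $\dist_{N,\infty}$ were computable in width $d_0$. Letting $\mu\to0$ in Theorem \ref{thm:transport}, we could compute this infimum to any accuracy, and so confirm its positivity in finite time whenever it is positive. By Theorem \ref{thm:coloring}, the machines that do not halt would be recursively enumerable. This is false.
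\end{proof}

\section{Open Problems}
Our constants $\alpha_N$ are very small and $d_0$ is large. Natural next steps are (1) to find the best approximation ratio attainable in polynomial time as $N$ grows, including for the infinite depth metric of \cite{CMV}, and (2) to find the least width at which $\dist_{N,\infty}$ is uncomputable. Our hard pairs are also far apart, and lie near pairs joined by a large family of shortest paths. It would be useful to know whether the distances that arise along typical training trajectories are easier to compute.

\begin{thebibliography}{99}
\bibitem{AY} H. Araki and S. Yamagami, \emph{An inequality for Hilbert--Schmidt norm}, Comm. Math. Phys. \textbf{81} (1981), 89--96.
\bibitem{ACH} S. Arora, N. Cohen, and E. Hazan, \emph{On the optimization of deep networks: Implicit acceleration by overparameterization}, International Conference on Machine Learning, 2018, pp.~244--253.
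\bibitem{BRTW} B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg, \emph{Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers}, Inf. Inference \textbf{11} (2022), 307--353.
\bibitem{BHV} B. Bekka, P. de la Harpe, and A. Valette, \emph{Kazhdan's property (T)}, Cambridge University Press, 2008.
\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim, \emph{On the Bures--Wasserstein distance between positive definite matrices}, Expo. Math. \textbf{37} (2019), 165--191.
\bibitem{BV} P. Biane and D. Voiculescu, \emph{A free probability analogue of the Wasserstein metric on the trace-state space}, Geom. Funct. Anal. \textbf{11} (2001), 1125--1138.
\bibitem{Chen} A. Chen, \emph{Geodesics in the deep linear network}, arXiv:2510.07324 (2025).
\bibitem{CMV} N. Cohen, G. Menon, and Z. Veraszto, \emph{Deep linear networks for matrix completion---an infinite depth limit}, SIAM J. Appl. Dyn. Syst. \textbf{22} (2023), 3208--3232.
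\bibitem{CM} E. Culf and K. Mastel, \emph{RE-completeness of entangled constraint satisfaction problems}, arXiv:2410.21223 (2024).
\bibitem{FMS} H. Fu, C. A. Miller, and W. Slofstra, \emph{The membership problem for constant-sized quantum correlations is undecidable}, arXiv:2101.11087 (2021).
\bibitem{GJNS} W. Gangbo, D. Jekel, K. Nam, and D. Shlyakhtenko, \emph{Duality for optimal couplings in free probability}, arXiv:2105.12351 (2021).
\bibitem{HM} U. Haagerup and M. Musat, \emph{An asymptotic property of factorizable completely positive maps and the Connes embedding problem}, Comm. Math. Phys. \textbf{338} (2015), 721--752.
\bibitem{Harrow} A. W. Harrow, \emph{Quantum expanders from any classical Cayley graph expander}, Quantum Inf. Comput. \textbf{8} (2008), 715--721.
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, \emph{$\mathrm{MIP}^*=\mathrm{RE}$}, arXiv:2001.04383 (2020).
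\bibitem{LLY} Z. Lai, L.-H. Lim, and K. Ye, \emph{Grassmannian optimization is NP-hard}, arXiv:2406.19377 (2024).
\bibitem{Menon} G. Menon, \emph{The geometry of the deep linear network}, arXiv:2411.09004 (2024).
\bibitem{MY} G. Menon and T. Yu, \emph{An entropy formula for the deep linear network}, arXiv:2509.09088 (2025).
\bibitem{Nakagawa} Y. Nakagawa, \emph{Some remarks on Riemannian metrics on positive definite matrices related to means}, arXiv:2612.12607 (2026).
\bibitem{Petrank} E. Petrank, \emph{The hardness of approximation: gap location}, Comput. Complexity \textbf{4} (1994), 133--157.
\end{thebibliography}
\end{document}
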